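\documentclass{article}
\usepackage{times,geometry,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dt}{\hat D_{\mathrm{tree}}}
\newcommand{\De}{\hat D_{\mathrm{ext}}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\title{On Estimating $L_2^2$ Divergence Between Unbounded Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constants, the minimax rate for estimating the $L_2^2$ divergence between two densities on $\RR^d$ with $\beta$ derivatives in $L_r$, for every $1\le r\le 2$ and with no bound on the densities. Over the bounded variation class ($r=1$), the error is $n^{-1/2}+n^{-(2-d/\beta)}$ when $\beta>d/2$ and does not vanish otherwise. The elbow is therefore at $\beta=2d/3$, which corrects a published value of $d/4$. A bandwidth-free tree estimator attains this rate adaptively and is efficient above the elbow, while the kernel $U$-statistic is suboptimal at every bandwidth for $d/2<\beta<3d/4$. For $3/2<r<2$ there is a third regime, in which the rate contains a logarithmic gain of the kind associated with non-smooth functionals.
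\end{abstract}

\section{Introduction}

A narrow spike can carry almost no probability and still contribute heavily to the $L_2$ distance between two densities. The classical theory of quadratic functionals excludes spikes by assuming that the densities are bounded. Krishnamurthy, Kandasamy, P\'oczos and Wasserman~\cite{kkpw} study the divergence $D(p,q)=\int(p-q)^2$ over a class that allows them: the bounded variation class $\Wcal_1^\beta$ of densities with $\beta$ derivatives in $L_1$. How much do the spikes cost, and what should an estimator do about them?

The rate stated in~\cite{kkpw} is the classical one, which would mean that they cost nothing. We show that this is not so. We work with the classes $\Wcal_r^\beta$ of densities with $\beta$ derivatives in $L_r$, which connect bounded variation ($r=1$) to the usual Sobolev class ($r=2$). Let
\[
\alpha=\beta/d,\qquad s=\alpha+1/2-1/r .
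\]
Our results are as follows.
\begin{enumerate}
\item For $s>0$, the minimax root mean squared error is of order
\[
\begin{cases}
\big(n^{2rs}(\log n)^{2-r}\big)^{-1/(2rs+r-1)} & \text{if } 2/r-1<\alpha<1/(2r),\\
n^{-1/2}+n^{-4s/(2s+1)} & \text{otherwise},
\end{cases}
\]
including all boundary cases. For $s\le0$ no estimator is uniformly consistent (Theorems~\ref{thm:rate} and~\ref{thm:lower}).
\item The second case covers every $r\le3/2$. There, one estimator attains the rate without knowing $\beta$ or $r$, and pays no logarithmic price for adaptation (Theorem~\ref{thm:rate}).
\item In the interior of the parametric regime, a version of this estimator is asymptotically efficient and gives a confidence interval (Theorem~\ref{thm:normal}).
\item The kernel $U$-statistic cannot beat $n^{-4s/(4s+1)}$ at any bandwidth (Proposition~\ref{prop:kernel}).
\end{enumerate}

The least expected part of the answer is the logarithm. The functional is a polynomial, yet its exact rate comes from polynomial approximation and moment matching. In the hardest instances, many small spikes sit on a flat background. Pairs of observations from one spike are hidden among chance pairs from the background, whereas triples and larger clusters stand out. The second moment of the spike masses must then be extrapolated from their higher moments.

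Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:est} defines the estimators. The results are stated in Section~\ref{sec:theory} and proved in Section~\ref{sec:proofs} and the appendix. Section~\ref{sec:disc} lists open questions.

\section{Related Work}\label{sec:related}

For bounded densities with H\"older or $L_2$-Sobolev smoothness, $\int p^2$ can be estimated with error $n^{-1/2}+n^{-4\beta/(4\beta+d)}$ and no better~\cite{br,bm,laurent,gn}. Adapting to $\beta<d/4$ costs a logarithmic factor~\cite{el}. Krishnamurthy et al.~\cite{kkpw} extend the kernel estimator of Gin\'e and Nickl~\cite{gn} to $D$ and assert that it is minimax over $\Wcal_1^\beta$ with the same rate. Their bias bound expands a convolution of two densities to order $2\beta$ at the origin. Their convolution lemma, however, controls the relevant derivatives only in $L_1$, which does not suffice at a single point. Corollary~\ref{cor:bv} and Proposition~\ref{prop:kernel} show that the asserted rate does not hold uniformly over the class.

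Cai and Low~\cite{cl} solved the analogous problem for $r<2$ in the Gaussian sequence model. They discovered that quadratic rules can be suboptimal, and they repaired them by thresholding the fine-scale coefficients. Our estimators share this design. In our notation their rate, for $s>0$, is $n^{-1/2}$ if $\alpha\ge1/(2r)$ and $n^{-1+r/(2+4rs)}$ otherwise. In particular it is always parametric when $r=1$. Sampling from a density turns out to be harder: for $r<2$, each of our nonparametric rates is polynomially slower than its Gaussian counterpart.

The closest work on densities is by Goldenshluger and Lepski~\cite{gl1,gl2}, who estimate the norm $\|p\|_2$ over Nikolskii classes; see~\cite{cgl} for adaptation. Their upper bound assumes a bound in $L_3$ or stronger. Their hardest densities have small norm, and a fixed-bandwidth kernel estimator is optimal. Squaring their lower bound already gives the exponent $4s/(2s+1)$ for their classes, so we claim no novelty for that part of Theorem~\ref{thm:lower}. Birg\'e~\cite{birge} uses similar spikes in density estimation. We know of no earlier estimator that attains this exponent for the squared norm, and of no earlier appearance of the logarithmic regime.

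We borrow several techniques. Moment-matching priors go back to Lepski, Nemirovski and Spokoiny~\cite{lns}, and they produce logarithmic gains in entropy estimation~\cite{wy,hjww}. Alternating weights on Poisson counts come from the unseen species problem~\cite{gt,osw}. Our tree estimator is a relative of nearest neighbor methods, whose adaptivity for entropy was analyzed with maximal functions by Jiao, Gao and Han~\cite{jgh}. Berrett and Samworth~\cite{bs} prove efficiency of such methods for two-sample functionals under different regularity conditions.

\section{The Estimators}\label{sec:est}

We observe independent samples $X_1,\dots,X_{3n}\sim p$ and $Y_1,\dots,Y_{3n}\sim q$. The factor $3$ affects only constants. Throughout, $g=p-q$ and $f=p+q$. For a symmetric kernel $K$, the first $n$ pairs give the $U$-statistic
\[
U(K)=\frac1{n(n-1)}\sum_{i\ne k\le n}G_{ik},\qquad
G_{ik}=K(X_i,X_k)+K(Y_i,Y_k)-K(X_i,Y_k)-K(Y_i,X_k).
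\]

The remaining data choose the kernel. Given $1\le\nu\le n$, take an independent $\mathrm{Poisson}(\nu)$ number of unused points from each sample and pool them into a \emph{pilot sample}. If too few points are available, we output $0$. This event has probability at most $2(e/4)^n$ and $D$ is bounded when $s>0$, so we ignore it. The pilot sample is then a Poisson process with intensity $\nu f$. Let $N_Q$ be its number of points in a cube $Q$.

For $j\ge0$, let $\Qcal_j$ be the partition of $\RR^d$ into dyadic cubes of volume $1/m_j$, where $m_j=2^{jd}$. Fix an integer $\ell$. Let $H_Q$ be the kernel of the orthogonal projection onto polynomials of degree at most $\ell$ restricted to $Q$, and put
\[
\Pi_j=\sum_{Q\in\Qcal_j}H_Q,\qquad \Delta_Q=\sum_{Q'\text{ child of }Q}H_{Q'}-H_Q .
\]
The $\Delta_Q$ are mutually orthogonal projections. By scaling, $|H_Q|$ and $|\Delta_Q|$ are at most a constant times $|Q|^{-1}\one_{Q\times Q}$.

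\paragraph{The tree estimator.} Let $j_0$ be the largest $j$ with $m_j\le\nu$. Start from $\Qcal_{j_0}$ and keep splitting every cube that contains two or more pilot points. With $\Lcal$ the resulting set of leaves, define
\[
\Dt=U(H_\Lcal),\qquad
H_\Lcal=\sum_{Q\in\Lcal}H_Q=\Pi_{j_0}+\sum_{j\ge j_0}\sum_{Q\in\Qcal_j}\one\{N_Q\ge2\}\Delta_Q .
\]

\paragraph{The extrapolated estimator.} Given levels $j_1<J$ and a number $t>0$, replace the indicators by oscillating weights:
\[
\De=U\Big(\Pi_{j_1}+\sum_{j_1\le j<J}\sum_{Q\in\Qcal_j}\big(1-v(N_Q)\big)\Delta_Q\Big),
\qquad v(k)=\frac{(-t)^k\,k!}{(2k+1)!}.
\]
The tree recovers the contribution of a cube once its expected count is of order one. These weights recover it, in expectation, once the expected count is of order $1/t$.

\section{Theoretical Properties}\label{sec:theory}

\begin{definition}
Let $\beta>0$ and $1\le r\le2$. The norm $\|u\|_{\beta,r}$ is the largest of the numbers $\|\partial^ku\|_r$ with $|k|\le\lfloor\beta\rfloor$ and, if the fractional part $\{\beta\}$ is nonzero, of the numbers
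\[
\Big(\iint\frac{|\partial^ku(x)-\partial^ku(y)|^r}{|x-y|^{d+\{\beta\}r}}\,dx\,dy\Big)^{1/r},\qquad |k|=\lfloor\beta\rfloor .
\]
The class $\Wcal_r^\beta(C)$ consists of the densities on $\RR^d$ with $\|u\|_{\beta,r}\le C$.
\end{definition}

For $r=1$ and integer $\beta$ this is the bounded variation class of~\cite{kkpw}. Derivatives are weak, but our lower bounds use only $C_c^\infty$ densities. We call the set of parameters with
\[
2/r-1<\alpha<1/(2r)
\]
the \emph{many-spike zone}. In this zone $r>3/2$ and $s>0$. The two rates are
\[
\eta_n=n^{-\min\{\frac12,\frac{4s}{2s+1}\}},\qquad
\eps_n=\big(n^{2rs}(\log n)^{2-r}\big)^{-\frac1{2rs+r-1}} .
\]

\begin{assum}\label{as}
The densities $p,q$ lie in $\Wcal_r^\beta(C)$ with $C>1$, and $\ell\ge\beta$. For $\De$, the level $j_1$ is the largest with $m_{j_1}\le n^2\eps_n^2$, the level $J$ is the smallest with $m_J\ge n^2\eta_n$, and $t=c\log n$ for a sufficiently small $c=c(\alpha,r)>0$.
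\end{assum}

The \emph{risk} of an estimator $\hat D$ is the supremum of $(\EE(\hat D-D)^2)^{1/2}$ over square integrable $p,q\in\Wcal_r^\beta(C)$, and $R_n$ is the smallest possible risk. The symbols $\lesssim$ and $\asymp$ refer to large $n$. They hide constants that depend only on $d,\beta,r,C,\ell$ and on fixed auxiliary choices.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as} hold, with $s>0$ and $\nu=n$.
\begin{enumerate}
\item[(i)] Outside the many-spike zone, the risk of $\Dt$ is $\lesssim\eta_n$.
\item[(ii)] Inside the many-spike zone, the risk of $\De$ is $\lesssim\eps_n$.
\end{enumerate}
\end{theorem}

The tree estimator depends on the class only through the upper bound $\ell$ on the smoothness, so part (i) is an adaptive result. A slightly smaller pilot sample makes it suitable for inference. With $K=H_\Lcal$, let $\hat\sigma^2$ be four times the empirical variance of the $n$ averages $\hat G_i=(n-1)^{-1}\sum_{k\ne i}G_{ik}$.

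\begin{theorem}\label{thm:normal}
Let Assumption~\ref{as} hold, with $\alpha>\max\{1/r-1/3,\,1/(2r)\}$ and $\nu=n/\log n$. Then
\[
\sqrt n(\Dt-D)=\frac2{\sqrt n}\sum_{i=1}^n\big(g(X_i)-g(Y_i)-D\big)+o_P(1)\leadsto\mathcal N(0,\sigma^2),
\]
where $\sigma^2=4\Var g(X_1)+4\Var g(Y_1)$. Moreover $\hat\sigma\to\sigma$ in probability. If $\sigma>0$, the interval $\Dt\pm\Phi^{-1}(1-\tau/2)\,\hat\sigma/\sqrt n$ has asymptotic coverage $1-\tau$.
\end{theorem}

The leading term is the efficient influence function of $D$. We now turn to optimality.

\begin{theorem}\label{thm:lower}
Let $C>1$. If $s\le0$, then $R_n\gtrsim1$. If $s>0$, then $R_n\gtrsim\eta_n$. In the many-spike zone, $R_n\gtrsim\eps_n$.
\end{theorem}

The parametric rate is thus attainable exactly when $\alpha\ge\max\{1/r-1/3,\,1/(2r)\}$. The first condition says that the class is bounded in $L_3$, which keeps $\sigma^2$ bounded. For $r\le3/2$ it is the only obstruction.

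\begin{corollary}\label{cor:bv}
Over the bounded variation class $\Wcal_1^\beta(C)$,
\[
R_n\gtrsim1\ \text{ if }\beta\le \tfrac d2,\qquad
R_n\asymp n^{-(2-d/\beta)}\ \text{ if }\tfrac d2<\beta<\tfrac{2d}3,\qquad
R_n\asymp n^{-1/2}\ \text{ if }\beta\ge\tfrac{2d}3 .
\]
\end{corollary}

It is natural to ask whether a better bandwidth would serve as well as the tree. Let $\hat D_h=\hat\theta_p+\hat\theta_q-2\hat\theta_{p,q}$ be the estimator of~\cite{kkpw}. Its three terms are $U$-statistics with kernel $K_h(x,y)=h^{-d}K((x-y)/h)$, computed on disjoint subsamples of size $n$. Here $K$ is bounded, symmetric, supported in $(-1,1)^d$ and has integral one.

\begin{proposition}\label{prop:kernel}
Let $s>0$ and fix $K$. Uniformly in $h>0$, the risk of $\hat D_h$ is $\gtrsim\min(h,1)^{2sd}+n^{-4s/(4s+1)}$.
\end{proposition}

For example, take $r=1$, $d=3$ and $\beta=2$. The tree estimator has risk of order $n^{-1/2}$. The kernel estimator has risk $\gtrsim n^{-2/5}$ at every bandwidth, and $\gtrsim n^{-2/11}$ at the bandwidth $n^{-2/(4\beta+d)}$ prescribed in~\cite{kkpw}.

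To isolate the cost of unboundedness, we also record the rate for bounded densities. It follows from the interpolation and sparse prior arguments of~\cite{gl1,gl2}.

\begin{proposition}\label{prop:bounded}
If we also require $p,q\le C$, then for every $\beta>0$ the minimax risk is of order $n^{-1/2}+n^{-2\alpha r/(2\alpha r+1)}$.
\end{proposition}

For $r=1$, measuring derivatives in $L_1$ therefore moves the elbow from $d/4$ to $d/2$, and allowing unbounded densities moves it on to $2d/3$.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Let $g_j=(\Pi_{j+1}-\Pi_j)g$. When $s>0$, put $\bar s=\min(s,1/6)$ and define $\gamma\in(2,3]$ by $1/\gamma=1/2-\bar s$. Appendix~\ref{app:approx} proves the following standard facts.

\begin{lemma}\label{lem:approx}
Under Assumption~\ref{as}:
\begin{enumerate}
\item[(a)] If $s>0$, then $\|f\|_2+\|f\|_\gamma\lesssim1$.
\item[(b)] $\|g_j\|_r\lesssim m_j^{-\alpha}$ and $\|g_j\|_2\lesssim m_j^{-s}$.
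\item[(c)] If $r>1$, then $S=\sup_jm_j^\alpha|g_j|$ satisfies $\|S\|_r\lesssim1$.
\item[(d)] Fix $\phi\in C_c^\infty((0,1)^d)$. Let $\phi_i$ be copies of $\phi$, of unchanged height, rescaled to disjoint cubes of volume $1/m\le1$. Then $\|\sum_ia_i\phi_i\|_{\beta,r}\lesssim m^\alpha(m^{-1}\sum_i|a_i|^r)^{1/r}$.
\end{enumerate}
\end{lemma}

Assume $s>0$ for the rest of this subsection. Let $f_Q$ be the mean of $f$ on $Q$, let $\bar f_j$ equal $f_Q$ on each $Q\in\Qcal_j$, and let $F=\sup_j\bar f_j$. The dyadic maximal inequality and the bound $\|\bar f_j\|_\infty\le m_j^{1/\gamma}\|f\|_\gamma$ give
\begin{equation}\label{eq:moments}
\|F\|_\gamma\lesssim1,\qquad \int\bar f_j^{\,k}\lesssim m_j^{k/\gamma-1}\quad(k=3,4).
\end{equation}
We use the level $J$ of Assumption~\ref{as} in analyzing both estimators. Since $n^2\eta_n=n^{1/(\bar s+1/2)}=n^{\gamma/(\gamma-1)}$,
\begin{equation}\label{eq:J}
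m_J^{s+1/2}\ge n,\qquad \frac{m_J}{n^2}\asymp m_J^{-2\bar s}\asymp\eta_n,\qquad
\frac{m_J^{3/\gamma-1}}n\asymp n^{\gamma-4}m_J^{3-\gamma}\asymp\eta_n^2 .
\end{equation}

For $Q\in\Qcal_j$, let $\mu_Q=\EE N_Q=\nu f_Q/m_j$ and $\theta_Q=\langle g,\Delta_Qg\rangle=\int_Qg_j^2$. By orthogonality, $D=\|\Pi_ig\|_2^2+\sum_{j\ge i}\sum_{Q\in\Qcal_j}\theta_Q$ for every $i$. Because $|g|\le f$, a cube can contribute much only if its expected count is large:
\begin{equation}\label{eq:pos}
|g_j|\lesssim f_Q=m_j\mu_Q/\nu\ \text{ on }Q,\qquad \theta_Q\lesssim f_Q\mu_Q/\nu=m_j\mu_Q^2/\nu^2 .
\end{equation}
Define
\[
\kappa=\alpha r+r-2=r(s+1/2)-1,
\]
so that the many-spike zone is $\{\kappa>0,\ \alpha r<1/2\}$. Write $g_j^2=|g_j|^{2-r}|g_j|^r$ and apply \eqref{eq:pos} and Lemma~\ref{lem:approx}(b). For every function $\psi\ge0$, this gives
\begin{equation}\label{eq:key}
\sum_{Q\in\Qcal_j}\theta_Q\,\psi(\mu_Q)\lesssim\nu^{r-2}m_j^{-\kappa}\,\sup_{\mu>0}\mu^{2-r}\psi(\mu).
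\end{equation}

Finally, for a deterministic kernel $K$, Hoeffding's decomposition reads
\begin{equation}\label{eq:hoeff}
U(K)=\langle g,Kg\rangle+\frac2n\sum_{i=1}^n\big(Kg(X_i)-Kg(Y_i)-\langle g,Kg\rangle\big)+V(K),
\end{equation}
where $V(K)$ is centered and $\EE V(K)^2\lesssim n^{-2}\iint K(x,y)^2f(x)f(y)\,dx\,dy$. Suppose $K=\sum_Qw_QK_Q$ over disjoint cubes, with each $K_Q$ equal to $H_Q$ or $\Delta_Q$. Then $|Kg|\lesssim|w_Q|f_Q$ on $Q$, and
\begin{equation}\label{eq:var}
\iint K(x,y)^2f(x)f(y)\,dx\,dy\lesssim\sum_Qw_Q^2f_Q^2,\qquad
\Var U(K)\lesssim\frac1{n^2}\sum_Qw_Q^2f_Q^2\big(1+n|Q|f_Q\big).
\end{equation}
We apply these formulas conditionally on the pilot sample.

\subsection{Proof of Theorem~\ref{thm:rate}(i)}

\paragraph{Conditional variance.} By \eqref{eq:var}, the expected conditional variance is $\lesssim W/n^2$, where
\[
W=\EE\sum_{Q\in\Lcal}f_Q^2(1+\mu_Q).
\]
A leaf has $N_Q\le1$, an event of probability $(1+\mu_Q)e^{-\mu_Q}$. Hence $(1+\mu_Q)\PP(Q\in\Lcal)\lesssim1$. A leaf at a level $j>j_0$ also has a parent $Q'$ with $N_{Q'}\ge2$, an event of probability at most $\mu_{Q'}^2$. Since $\mu_Q\le\mu_{Q'}$, such cubes satisfy $(1+\mu_Q)\PP(Q\in\Lcal)\lesssim\min(1,\mu_{Q'}^2)$. Using $f_Q\le2^df_{Q'}$ and summing over parents, we obtain, for any $\nu$,
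\begin{equation}\label{eq:W}
W\lesssim\nu\|f\|_2^2+\int\sum_{j\ge j_0}\min\big(m_j\bar f_j^{\,2},\ \nu^2\bar f_j^{\,4}/m_j\big).
\end{equation}
Now take $\nu=n$. For $j\le J$, replace $\bar f_j$ by $F$. The two geometric sequences cross at $m_j=nF$, so these terms sum to at most a constant times
\[
\min(m_JF^2,\ nF^3)\le m_J^{3-\gamma}n^{\gamma-2}F^\gamma .
\]
For $j>J$, the $j$th term has integral $\lesssim n^2m_j^{4/\gamma-2}=n^2m_j^{-4\bar s}$ by \eqref{eq:moments}. Together with \eqref{eq:moments} and \eqref{eq:J}, these bounds give $W/n^2\lesssim\eta_n^2$.

\paragraph{Conditional bias.} We have
\[
B:=D-\langle g,H_\Lcal g\rangle=\sum_{j\ge j_0}B_j,\qquad B_j=\sum_{Q\in\Qcal_j}\theta_Q\one\{N_Q\le1\}.
\]
Let $b_j=\sum_{Q\in\Qcal_j}\theta_Qe^{-\mu_Q/2}$, so that $\EE B_j\lesssim b_j$. Counts at one level are independent, and therefore \eqref{eq:pos} gives
\[
\Var B_j\le\sum_{Q\in\Qcal_j}\theta_Q^2(1+\mu_Q)e^{-\mu_Q}\lesssim b_jm_j/n^2 .
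\]
Thus $(\EE B_j^2)^{1/2}\lesssim b_j+m_j/n^2$. For $j\ge J$ we use $B_j\le\|g_j\|_2^2\lesssim m_j^{-2s}$ instead. Minkowski's inequality and \eqref{eq:J} yield
\[
(\EE B^2)^{1/2}\lesssim\eta_n+\Sigma,\qquad \Sigma=\sum_{j_0\le j<J}b_j .
\]
By \eqref{eq:key}, $b_j\lesssim n^{r-2}m_j^{-\kappa}$. By \eqref{eq:J},
\begin{equation}\label{eq:top}
n^{r-2}m_J^{-\kappa}=\frac{m_J}{n^2}\Big(\frac n{m_J^{s+1/2}}\Big)^r\lesssim\eta_n .
\end{equation}
If $\kappa<0$, the finest level dominates and \eqref{eq:top} gives $\Sigma\lesssim\eta_n$. If $\kappa>0$, the coarsest level dominates and $\Sigma\lesssim n^{r-2-\kappa}=n^{-\alpha r}$. This is at most $n^{-1/2}$ because we are outside the many-spike zone. If $\kappa=0$ and $r=1$, then $\Sigma\lesssim n^{-1}\log n\lesssim\eta_n$.

It remains to treat $\kappa=0$ and $r>1$, where summing level by level would lose a logarithm. Here $r=2/(1+\alpha)$. By \eqref{eq:pos}, Lemma~\ref{lem:approx}(c) and \eqref{eq:top},
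\[
\Sigma\lesssim\int\sum_j\min\big(m_j^{-\alpha}S,\ m_j/n\big)^2\lesssim n^{-2}\int(nS)^{2/(1+\alpha)}\lesssim n^{r-2}\lesssim\eta_n .
\]
This proves part (i). \qed

\subsection{Proof of Theorem~\ref{thm:rate}(ii)}

We first compare the rates. Since $2rs+r-1=2\kappa+1$, the definition of $\eps_n$ is equivalent to $\eps_n=(n\log n)^{r-2}(n^2\eps_n^2)^{-\kappa}$. Hence
\begin{equation}\label{eq:balance}
\eps_n\asymp\sqrt{m_{j_1}}/n\asymp(n\log n)^{r-2}m_{j_1}^{-\kappa}.
\end{equation}
The exponent $2rs/(2rs+r-1)$ is less than $1/2$ because $\alpha r<1/2$, and less than $4s/(2s+1)$ because $\kappa>0$. It always exceeds $2s/(2s+1)$. So there is a constant $c_0>0$ such that, for large $n$,
\begin{equation}\label{eq:slack}
\eta_n\le n^{-c_0}\eps_n,\qquad n^{1+c_0}\le m_{j_1}\le n^2,\qquad j_1<J .
\end{equation}
We take $t=c\log n$ with $0<c\le c_0/2$.

\paragraph{Bias.} If $N\sim\mathrm{Poisson}(\mu)$, then
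\[
\EE v(N)=e^{-\mu}\sum_{k\ge0}\frac{(-t\mu)^k}{(2k+1)!}=e^{-\mu}\,\frac{\sin\sqrt{t\mu}}{\sqrt{t\mu}} .
\]
As $0\le2-r<1/2$, we get $|\EE v(N)|\le\min\{1,(t\mu)^{-1/2}\}\le(t\mu)^{r-2}$. By \eqref{eq:key}, Lemma~\ref{lem:approx}(b) and \eqref{eq:balance},
\[
|\EE\De-D|\lesssim(nt)^{r-2}\sum_{j\ge j_1}m_j^{-\kappa}+m_J^{-2s}\lesssim\eps_n .
\]

\paragraph{Variance.} For $j\le J$, \eqref{eq:moments} and \eqref{eq:J} give
\begin{equation}\label{eq:cubic}
n^{-2}\sum_{Q\in\Qcal_j}f_Q^2\mu_Q=n^{-1}\int\bar f_j^{\,3}\lesssim\eta_n^2 .
\end{equation}
With \eqref{eq:var}, this shows that $\Var U(\Pi_{j_1})\lesssim m_{j_1}\|f\|_2^2/n^2+\eta_n^2\lesssim\eps_n^2$.

Since $(2k+1)!\ge(k+1)(k!)^2$, we have $|v(k)|\le e^t/(k+1)$. Also $v(0)=1$. Therefore
\[
\EE(1-v(N))^2\le4e^{2t}\min(1,\mu),\qquad \EE v(N)^2\le e^{2t}\,\EE\frac1{N+1}\le\frac{e^{2t}}\mu .
\]
Let $K_j=\sum_{Q\in\Qcal_j}(1-v(N_Q))\Delta_Q$. We apply the law of total variance, using \eqref{eq:var} for the conditional variance and independence of the counts for the conditional mean. Omitting cubes with $\mu_Q=0$, which contribute nothing,
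\[
\Var U(K_j)\lesssim e^{2t}\sum_{Q\in\Qcal_j}\Big(\frac{f_Q^2\min(1,\mu_Q)(1+\mu_Q)}{n^2}+\frac{\theta_Q^2}{\mu_Q}\Big)\lesssim e^{2t}\eta_n^2 .
\]
The last step uses \eqref{eq:pos} and \eqref{eq:cubic}. There are $O(\log n)$ levels, so together they add $O(n^{c_0/2}\eta_n\log n)=o(\eps_n)$ to the standard deviation. \qed

\subsection{Proof of Theorem~\ref{thm:normal}}

Here $s>1/6$, so $\gamma=3$, and $\alpha r>1/2$. We treat the three terms of \eqref{eq:hoeff} with $K=H_\Lcal$.

By \eqref{eq:key} and Lemma~\ref{lem:approx}(b), $\EE B_j\lesssim\min(\nu^{r-2}m_j^{-\kappa},m_j^{-2s})$. Use the second bound when $m_j>\nu^{2/(2s+1)}$. On the $O(\log\nu)$ remaining levels use the first, which is monotone in $j$. This gives
\[
\EE B\lesssim\big(\nu^{-\alpha r}+\nu^{-4s/(2s+1)}\big)\log\nu=o(n^{-1/2}).
\]
The integrand in \eqref{eq:W} is $\lesssim\nu F^3$, so $W\lesssim\nu$ and $\EE V(H_\Lcal)^2\lesssim W/n^2=o(1/n)$.

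For the linear term, $|H_\Lcal g-g|\le\sup_{j\ge j_0}|\Pi_jg-g|$. The right side is $\lesssim F$ almost everywhere, and it tends to zero at every Lebesgue point of $g$. Since $F\in L_3$, dominated convergence gives $e_n:=\EE\int(H_\Lcal g-g)^2f\to0$. Replacing $H_\Lcal g$ by $g$ therefore changes the linear term by $o_P(n^{-1/2})$. This proves the expansion, and the central limit theorem applies because $f\in L_3$.

Conditioning on the pilot sample and on $(X_i,Y_i)$ shows that
\[
\EE\big(\hat G_i-g(X_i)+g(Y_i)\big)^2\lesssim e_n+W/n\to0 .
\]
Hence the empirical standard deviations of $\hat G_i$ and of $g(X_i)-g(Y_i)$ differ by $o_P(1)$. The law of large numbers and Slutsky's theorem finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We prove the bounds for $n$ observations from each density, which changes only constants. Fix a density $p_0\in C_c^\infty$ that equals a constant $\zeta>0$ on $[0,1]^d$ and satisfies $\|p_0\|_{\beta,r}<C$ and $p_0\le1/2$. Since $C>1$, a sufficiently wide dilation of a smooth plateau will do. Let $q_0$ be a translate of $p_0$ with disjoint support. We always take $q=q_0$ and keep $p$ supported in the support of $p_0$, so that $D=\int p^2+\int q_0^2$. Fix also a density $\phi\in C_c^\infty((0,1)^d)$. Below, $\delta>0$ is a small constant.

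\paragraph{The parametric bound.} Let $p_1=p_0\{1+\delta n^{-1/2}(p_0-\int p_0^2)\}$. For large $n$ this density lies in the class. Its $\chi^2$ divergence from $p_0$ is $O(\delta^2/n)$, and $\int p_1^2-\int p_0^2\asymp\delta n^{-1/2}$. Le Cam's two-point method~\cite{tsy} gives $R_n\gtrsim n^{-1/2}$.

\paragraph{One spike.} For $m\ge1$ let $\psi_m(x)=m\phi(m^{1/d}x)$. By Lemma~\ref{lem:approx}(d), $\|\psi_m\|_{\beta,r}\lesssim m^{s+1/2}$. Suppose $s\le1/6$, and take $m=n^{2/(2\max(s,0)+1)}$. Then $p_1=(1-\delta/n)p_0+(\delta/n)\psi_m$ lies in the class. Samples of size $n$ from $p_0$ and $p_1$ are within $\delta$ in total variation, and
\[
\int p_1^2-\int p_0^2=\delta^2\|\phi\|_2^2\,m/n^2+O(1/n).
\]
The two-point method gives $R_n\gtrsim m/n^2$. This proves the first two claims.

\paragraph{Many spikes.} We need two priors whose moments agree up to a high order, except for the second. The next lemma is proved in Appendix~\ref{app:moment}.

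\begin{lemma}\label{lem:moment}
For every integer $M\ge3$ there are a finite set $\Xcal\subset[1,M^2]$ and real numbers $(c_x)_{x\in\Xcal}$ such that $\sum_xc_xx^k=\one\{k=2\}$ for $0\le k\le M$, and $\sum_x|c_x|x^2$ is at most an absolute constant.
\end{lemma}

Set
\[
m=m_{j_1},\qquad M=\lceil3\log_2n\rceil,\qquad a=\frac m{24nM},\qquad \rho=\frac{\delta\eps_n}{a^2}.
\]
By \eqref{eq:balance} and \eqref{eq:slack}, $a\to\infty$, $\rho\to0$ and $m\rho\asymp\delta M^2/\eps_n$. Under the prior $\pi_\pm$, the variables $\xi_1,\dots,\xi_m$ are independent. Each equals $x\in\Xcal$ with probability $\rho\max(\pm c_x,0)$ and equals $0$ otherwise. Let $\phi_i$ be the copies of $\phi$ on the $m$ cubes of $\Qcal_{j_1}$ inside $[0,1]^d$, and define
\[
u_\xi=p_0+a\sum_{i=1}^m\xi_i\phi_i,\qquad p_\xi=u_\xi\Big/\int u_\xi,\qquad A_k=\frac1m\sum_{i=1}^m\xi_i^k .
\]
Then
\begin{equation}\label{eq:u}
\int u_\xi=1+aA_1,\qquad \int u_\xi^2=\int p_0^2+2a\zeta A_1+a^2\|\phi\|_2^2A_2 .
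\end{equation}

\emph{Membership and separation.} Under $\pi_\pm$ we have $\EE A_2=\rho z_\pm$, where $z_\pm\lesssim1$ and $z_+-z_-=1$. Also $\Var A_2\lesssim M^4\rho/m=o(\rho^2)$. Hence $|A_2-\rho z_\pm|\le\rho/4$ with probability tending to one. The nonzero $\xi_i$ are at least $1$, so on this event $A_1\le A_r\le A_2\lesssim\rho$. Lemma~\ref{lem:approx}(d) and \eqref{eq:balance} then give
\[
\|u_\xi-p_0\|_{\beta,r}^r\lesssim m^{\alpha r}a^r\rho\asymp\delta\eps_n\,m^\kappa(nM)^{2-r}\asymp\delta .
\]
Since $\int u_\xi\ge1$, it follows that $p_\xi\in\Wcal_r^\beta(C)$ for small $\delta$. Moreover $aA_1\lesssim\eps_n/a=o(\eps_n)$. By \eqref{eq:u}, the values of $\int p_\xi^2$ on the two events are separated by at least $\delta\|\phi\|_2^2\eps_n/2-o(\eps_n)$.

\emph{Indistinguishability.} Give the statistician a Poisson process with intensity $2nu_\xi$. It has at least $n$ points with probability tending to one, and $n$ of them chosen at random form an i.i.d.\ sample from $p_\xi$. It therefore suffices to prove the bound for this observation.

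Outside $[0,1]^d$ the process does not depend on $\xi$. Under either prior, its restrictions to the $m$ cubes are i.i.d. After rescaling to the unit cube, each has intensity $\lambda+T\phi$, where
\[
\lambda=2n\zeta/m,\qquad T=2na\xi_i/m=\xi_i/(12M)\in[0,M/12].
\]
Let $\EE_0$ denote expectation under intensity $\lambda$. The likelihood ratio at a configuration $\{y_l\}$ is
\[
\Lambda(T)=e^{-T}\prod_l\big(1+T\phi(y_l)/\lambda\big)=:\sum_{k\ge0}\Lambda_kT^k .
\]
Its coefficients are dominated in absolute value by those of $e^T\prod_l(1+T\phi(y_l)/\lambda)$, whose expectation is $e^{2T}$. In addition, $\EE_0\Lambda(T)\Lambda(T')=\exp(TT'\|\phi\|_2^2/\lambda)$. Comparing coefficients gives
\[
\EE_0|\Lambda_k|\le2^k/k!,\qquad \EE_0\Lambda_2^2=\|\phi\|_2^4/(2\lambda^2).
\]
Because $\lambda$ is polynomially small, we use the $L_2$ bound only for $k=2$ and control the high-order terms in $L_1$.

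Let $\bar\Lambda_\pm$ be the average of $\Lambda(T)$ under $\pi_\pm$. By Lemma~\ref{lem:moment},
\[
\bar\Lambda_+-\bar\Lambda_-=\frac{\rho\Lambda_2}{(12M)^2}+\Gamma,\qquad
\EE_0|\Gamma|\le2\sum_{k>M}\frac{(M/6)^k}{k!}\le2\sum_{k>M}(e/6)^k\le2^{1-M}.
\]
The atom of the priors at zero ensures that $\bar\Lambda_\pm\ge1/2$ for large $n$. For $x,y\ge1/2$ we have $(\sqrt x-\sqrt y)^2\le\min\{(x-y)^2,|x-y|\}$. If $x-y=w+w'$, this minimum is at most $4w^2+2|w'|$, as one sees by separating the cases $|w'|\le|w|$ and $|w'|>|w|$. Squared Hellinger distance is subadditive over products, so between the two full mixtures it is
\[
\lesssim m\Big(\frac{\rho^2}{M^4\lambda^2}+2^{-M}\Big)\lesssim\frac{\delta^2\eps_n^2n^2}m+\frac1n\lesssim\delta^2+\frac1n .
\]
For small $\delta$, the two error probabilities of any test between the mixtures therefore sum to at least $1/2$. An estimator whose risk is a sufficiently small multiple of $\delta\eps_n$ would give a better test, by the separation above and Chebyshev's inequality. Hence $R_n\gtrsim\eps_n$. \qed

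\section{Discussion}\label{sec:disc}

Without a bound on the densities, three things limit the estimation of $L_2^2$ divergence: ordinary sampling noise, a single spike that the sample misses, and many spikes that the background conceals. Only the first two matter over the bounded variation class, and splitting cubes until the pilot points are separated handles both.

Some questions remain. The extrapolated estimator needs $\beta$ and $r$, and we do not know the price of adaptation in the many-spike zone when $r<2$. Our confidence interval is justified for fixed $p,q$ with $\sigma>0$, which excludes $p=q$. It would be useful to have a Berry--Ess\'een bound for it, in the spirit of~\cite{kkpw}, and to study its finite-sample behavior by simulation.

\appendix

\section{Proof of Propositions~\ref{prop:kernel} and~\ref{prop:bounded}}

We keep the notation of the proof of Theorem~\ref{thm:lower}.

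\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Let $m=c_1\min(h,1)^{-d}$ for a large constant $c_1$, and let $w_0=\delta m^{-s-1/2}$. For $0\le w\le w_0$, the density $p_w=(1-w)p_0+w\psi_m$ lies in the class. The bias of $\hat D_h$ at $(p_w,q_0)$ is $\langle g,K_hg\rangle-\|g\|_2^2$, a quadratic polynomial in $w$. Its leading coefficient has absolute value at least
\[
\|\psi_m-p_0\|_2^2-4\|K\|_\infty h^{-d}\ge m/2 .
\]
Taking the second difference at $w=0,\,w_0/2,\,w_0$, we see that one of these three biases has absolute value $\gtrsim mw_0^2\asymp\min(h,1)^{2sd}$.

Now take $p=p_0$ and let $h$ be below a small constant. The three terms of $\hat D_h$ are independent, so Hoeffding's variance formula gives
\[
\Var\hat D_h\ge\Var\hat\theta_p\ge\tbinom n2^{-1}\Var K_h(X_1,X_2)\gtrsim n^{-2}h^{-d}.
\]
For such $h$ we conclude from $\max(h^{2sd},n^{-1}h^{-d/2})\ge n^{-4s/(4s+1)}$. For larger $h$ the bias alone is of constant order.
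\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
If $f$ is bounded, so are the $g_j$, and $\|g_j\|_2^2\lesssim\|g_j\|_r^r\lesssim m_j^{-\alpha r}$. Thus $U(\Pi_j)$ has bias $\lesssim m_j^{-\alpha r}$. By \eqref{eq:var}, its variance is $\lesssim1/n+m_j/n^2$. The choice $m_j\asymp n^{2/(2\alpha r+1)}$ gives the upper bound.

The parametric lower bound used only bounded densities, so assume $\alpha r<1/2$ and let $m$ be this $m_j$. Define $u_\xi$ and $p_\xi$ as before, but with $a=\zeta/(2\|\phi\|_\infty)$. Compare $\xi=0$ with the prior under which each $\xi_i$ equals $1$ or $-1$ with probability $\rho/2$ each, and $0$ otherwise, where $\rho=\delta m^{-\alpha r}$. Since $m\rho\to\infty$, we have $A_2=\rho(1+o_P(1))$ and $A_1=o_P(\rho)$. By Lemma~\ref{lem:approx}(d) and \eqref{eq:u}, with probability tending to one, $p_\xi$ lies in the bounded class and $\int p_\xi^2-\int p_0^2\asymp\rho$. In the Poisson model, the $\chi^2$ divergence on one cube is
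\[
\rho^2\big\{\cosh\big((2na/m)^2\|\phi\|_2^2/\lambda\big)-1\big\}\lesssim\rho^2n^2/m^2\asymp\delta^2/m .
\]
The same testing argument shows that the minimax risk is $\gtrsim\rho\asymp n^{-2\alpha r/(2\alpha r+1)}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

Part (a) follows from the Sobolev embedding theorem~\cite{af,tri}: $\|u\|_z\lesssim\|u\|_{\beta,r}$ whenever $r\le z<\infty$ and $1/z\ge1/r-\beta/d=1/2-s$.

For (b) and (c) we use the Bramble--Hilbert lemma~\cite{brs}. For an integer $k_0\ge0$, an exponent $z\ge1$ and a cube $Q\in\Qcal_j$, it states that
\[
\inf_{\deg P<k_0}\|u-P\|_{L_z(Q)}\lesssim2^{-jk_0}\sum_{|k|=k_0}\|\partial^ku\|_{L_z(Q)} .
\]
The operator $\Delta_Q$ annihilates polynomials of degree at most $\ell$. Hence $|g_j|\lesssim|Q|^{-1/z}\inf_{\deg P\le\ell}\|g-P\|_{L_z(Q)}$ on $Q$.

If $\beta$ is an integer, take $k_0=\beta$ and $z=1$. On $Q$, the function $m_j^\alpha|g_j|$ is then at most a constant times the mean of $\sum_{|k|=\beta}|\partial^kg|$ over $Q$. Jensen's inequality gives the $L_r$ bound in (b), and the dyadic maximal inequality gives (c).

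Otherwise take $k_0=\lfloor\beta\rfloor$ and $z=r$. Subtract from $g$ a polynomial of degree $k_0$ whose derivatives of order $k_0$ equal the means over $Q$ of those of $g$. The Bramble--Hilbert lemma and Jensen's inequality give
\[
m_j^{\alpha r}\int_Q|g_j|^r\lesssim2^{j(d+\{\beta\}r)}\sum_{|k|=k_0}\iint_{Q\times Q}|\partial^kg(x)-\partial^kg(y)|^r\,dx\,dy .
\]
Two points share a cube of $\Qcal_j$ only if $2^j\le\sqrt d/|x-y|$. Summing over $Q$ and $j$ therefore yields $\sum_jm_j^{\alpha r}\|g_j\|_r^r\lesssim1$. This implies both the $L_r$ bound in (b) and part (c).

In either case, equivalence of norms on polynomials and $r\le2$ give $\|g_j\|_2\lesssim m_j^{1/r-1/2}\|g_j\|_r\lesssim m_j^{-s}$.

For (d), let $u=\sum_ia_i\phi_i$ and $A=(m^{-1}\sum_i|a_i|^r)^{1/r}$. The supports are disjoint, so $\|\partial^ku\|_r\lesssim Am^{|k|/d}$ for $|k|\le\lfloor\beta\rfloor+1$. For $|k|=\lfloor\beta\rfloor$ it follows that
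\[
\|\partial^ku(\cdot+y)-\partial^ku\|_r\lesssim Am^{|k|/d}\min(1,|y|m^{1/d}).
\]
When $\{\beta\}>0$, integrating the $r$th power against $|y|^{-d-\{\beta\}r}$ bounds the fractional seminorm by a constant times $Am^\alpha$. \qed

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

Let $\Xcal=\{2,3,5\}\cup\{1^2,2^2,\dots,M^2\}$. For $x\in\Xcal$, let $c_x$ be the coefficient of $z^2$ in the Lagrange polynomial
\[
P_x(z)=\prod_{y\in\Xcal\setminus\{x\}}\frac{z-y}{x-y}=P_x(0)\prod_{y\in\Xcal\setminus\{x\}}\Big(1-\frac zy\Big).
\]
For $k\le M$ we have $\sum_xx^kP_x(z)=z^k$, which gives the moment identities. The second expression for $P_x$ shows that $|c_x|\le(\sum_y1/y)^2|P_x(0)|\le9|P_x(0)|$.

It remains to bound $|P_x(0)|=\prod_{y\ne x}y/|y-x|$. For $x\in\{2,3,5\}$ this is bounded uniformly in $M$, because $\prod_{k\ge1}|1-x/k^2|$ converges to a nonzero limit. For $x=i^2$, the squares contribute
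\[
\prod_{k\le M,\ k\ne i}\frac{k^2}{|k^2-i^2|}=\frac{2\,(M!)^2}{(M-i)!\,(M+i)!}\le2,
\]
and the nodes $2,3,5$ contribute $O(i^{-6})$. Hence $\sum_x|c_x|x^2\lesssim1+\sum_{i\ge1}i^{-2}$, with an absolute constant. \qed

\end{document}
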